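# Convergence of Infeasible Interior-Point Algorithms with the Fraction-to-the-Boundary Rule from Arbitrary Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infeasible interior-point methods are usually implemented by moving a fixed fraction of the way to the boundary of the positive orthant. Their convergence theory, including the theorem of Billups and Ferris for arbitrary starting points, imposes further constraints that keep the iterates near the central path. We show that these constraints are unnecessary. We allow any strictly positive starting point and any fractions and centering parameters in a compact subset of $(0,1)$, with one steplength for all variables. For a feasible monotone horizontal linear complementarity problem, we prove global Q-linear convergence provided the step does not pass the minimizer of the complementarity gap. For a primal and dual feasible linear program this proviso can be dropped: the infeasibility converges Q-linearly and the gap R-linearly. A positive definite example of order three shows that it cannot be dropped in general. No polynomial iteration bound is claimed.

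## 1 Introduction

The simplest primal-dual interior-point method computes a centered Newton direction, finds the longest step that keeps the variables nonnegative, and takes a fixed fraction of that step, such as $0.9$ or $0.9995$. This *fraction-to-the-boundary rule* has been used since the first infeasible codes [LMS91]. It is also the form in which the method is often taught. The convergence result in [Van14, Chapter 18], for example, concerns this rule, but it assumes that the steplengths stay away from zero and that the iterates stay bounded.

Unconditional results have been proved for more cautious rules. Kojima, Megiddo and Mizuno [KMM93a], Zhang [Zha94] and Wright [Wri94] restrict the step in two ways. Each complementarity product must remain above a fixed multiple of the average product, and the average must not fall too quickly relative to the infeasibility. Billups and Ferris [BF93, Theorem 2.8] showed that Zhang's algorithm, with these two constraints, converges Q-linearly from every strictly positive point on a feasible monotone problem.

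Later work enlarged the class of problems and improved the rates. Potra and Sheng [PS97] treat $P_*(\kappa)$ matrices from arbitrary starting points, and Stoer, Wechs and Mizuno [SWM98] obtain superlinear convergence without strict complementarity. Complexity bounds are given in [Roo06] and [MVV26]. All of these methods enforce proximity to a path, while the methods of [MKT95] use a potential function instead. Closest to our subject is [KMM93b], whose steplength rules use only the distance to the boundary. Those rules apply to feasible iterates of a linear program, and they shorten the step further when the boundary is near. We know of no convergence proof for the fraction-to-the-boundary rule itself with an arbitrary fraction.

There are reasons to expect difficulty. Affine scaling converges for fractions up to $2/3$ [TM95] but can fail for $0.999$ [Mas97]. With nonlinear constraints, infeasible interior-point methods can stall at an infeasible point [WB00].

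In this paper we obtain the conclusion of [BF93, Theorem 2.8], under the same assumptions on the problem, with both constraints removed. The fractions and centering parameters may be chosen freely in any compact subset of $(0,1)$. The only safeguard is that the step stops at the minimizer of the complementarity gap, if that comes first. For linear programs with feasible primal and dual, we prove linear convergence with no safeguard. In both cases the iterates stay in a wide neighborhood of the central path although nothing in the algorithm asks them to.

The main observation is that a step can reduce a single small product, but monotonicity protects the *sum* of a group of products that are much smaller than the others. As in [Zha94] and [BF93], we apply monotonicity after adding to the Newton direction a vector that accounts for the infeasibility. Grouping variables by magnitude is also a familiar device, from the analysis of degenerate faces in [TM95] and the layered steps of [VY96].

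Section 2 presents the algorithm and proves the result for monotone problems. Section 3 treats linear programming and gives an example on which the unsafeguarded algorithm cycles. Section 4 applies the theory to box constraints.

We use the following notation. Products, quotients, absolute values and inequalities of vectors are componentwise, and $e$ is the vector of ones. A vector $\eta\in\mathbb R^{2n}$ is split as $(\eta_x;\eta_y)$, and $z=(x;y)$. We put
$$\langle \eta,\zeta\rangle:=\eta_x^\top\zeta_y+\eta_y^\top\zeta_x .$$
When one iteration is under discussion, we omit its index and mark the next iterate by $+$. The letter $C$ denotes a positive constant that does not depend on the iteration and may change from line to line.

## 2 The Algorithm for the Horizontal Linear Complementarity Problem

Let $M,N\in\mathbb R^{n\times n}$, $h\in\mathbb R^n$ and $A:=[M\ \ N]$. We consider the problem

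$$\text{(HLCP)}\qquad\text{find } z=(x;y)\ge0\ \text{ such that }\ Az=h,\quad xy=0 .$$

Our assumptions are those of [BF93, Theorem 2.8].

**Assumption 2.1** *The problem is monotone: $\eta_x^\top\eta_y\ge0$ for all $\eta\in\ker A$.*

**Assumption 2.2** *There is a point $z^f\ge0$ with $Az^f=h$.*

Together they imply that (HLCP) has a solution [Gül92, Theorem 3.1]. We call the problem *skew* if $\eta_x^\top\eta_y=0$ for all $\eta\in\ker A$. In that case $\langle\eta,\zeta\rangle=0$ for all $\eta,\zeta\in\ker A$. Progress is measured by the merit function
$$\phi_k:={x^k}^\top y^k+\|Az^k-h\| .$$

**Algorithm 1 – Fraction-to-the-Boundary Algorithm**

Given $z^0>0$ and $\theta\in(0,1/2]$, for $k=0,1,2,\dots$, do

1. Choose $\sigma_k,\tau_k\in[\theta,1-\theta]$, let $\mu_k={x^k}^\top y^k/n$, and solve
$$A\Delta z^k=h-Az^k,\qquad y^k\Delta x^k+x^k\Delta y^k=\sigma_k\mu_ke-x^ky^k. \tag{1}$$
2. Let $\bar\alpha_k=\max\{\alpha\in[0,1]: z^k+\alpha\Delta z^k\ge(1-\tau_k)z^k\}$.
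3. Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, using one of the following rules throughout.
   - *Rule P (plain):* $\alpha_k=\bar\alpha_k$.
   - *Rule S (safeguarded):* $\alpha_k=\bar\alpha_k$ if ${\Delta x^k}^\top\Delta y^k\le0$, and otherwise
$$\alpha_k=\min\left\{\bar\alpha_k,\ \frac{(1-\sigma_k)n\mu_k}{2\,{\Delta x^k}^\top\Delta y^k}\right\}.$$

Rule S minimizes the complementarity gap over $[0,\bar\alpha_k]$. The system (1) is nonsingular. Indeed, a solution $\eta$ of the homogeneous system has $\eta_x\eta_y=-(y/x)\eta_x^2$, so Assumption 2.1 forces $\eta=0$.

Define $r:=Az^0-h$ and $\nu_k:=\prod_{j<k}(1-\alpha_j)$, so that $Az^k=h+\nu_kr$. For a single iteration, write
$$w:=xy,\qquad w_{\min}:=\min_iw_i,\qquad p:=z^+-z=\alpha\Delta z .$$
Then $z^+\ge\theta z$, and (1) gives
$$x^+y+xy^+=(2-\alpha)w+\alpha\sigma\mu e, \tag{2}$$
$$w^+=(1-\alpha)w+\alpha\sigma\mu e+p_xp_y. \tag{3}$$
Summing (3) shows that
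$$\mu^+\le(1-\theta\alpha/2)\,\mu\qquad\text{under Rule S.} \tag{4}$$
We shall also use the elementary inequality
$$\eta_x\eta_y\le\frac{(y\eta_x+x\eta_y)^2}{4w}\qquad\text{for all }\eta\in\mathbb R^{2n}. \tag{5}$$

Assumptions 2.1–2.2 are in force for the rest of this section. The first two lemmas hold for either rule.

**Lemma 2.3** *At every iteration,*
$$w^+\ge\frac\theta2\,(w+\alpha\sigma\mu e), \tag{6}$$
$$y|p_x|+x|p_y|\le4w+\alpha\mu e. \tag{7}$$

**Proof** The ratios $x_i^+/x_i$ and $y_i^+/y_i$ are both at least $\theta$. By (2), their sum is at least $1+\alpha\sigma\mu/w_i$. Their product is at least $\theta$ times half their sum, which is (6). Inequality (7) follows from (2) and $|p|\le z^++z$. □

**Lemma 2.4** *Let $Ad=\nu r$ and $D:=\big\|\,y|d_x|+x|d_y|\,\big\|_\infty$. Then*
$$\|\Delta z/z\|_\infty\le\frac{2\sqrt n\,(n\mu+D)}{w_{\min}},\qquad \alpha\ge\frac{\theta\,w_{\min}}{2n(n\mu+D)} .$$

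**Proof** Put $a:=(\Delta x+d_x)/x$ and $b:=(\Delta y+d_y)/y$. Since $\Delta z+d\in\ker A$, we have $\sum_iw_ia_ib_i\ge0$. Also $|\sigma\mu-w_i|\le n\mu$, so (1) gives $w_i|a_i+b_i|\le n\mu+D$. Hence
$$\sum_iw_i(a_i^2+b_i^2)\le\sum_iw_i(a_i+b_i)^2\le\frac{n(n\mu+D)^2}{w_{\min}} .$$
Thus $|a_i|,|b_i|\le\sqrt n(n\mu+D)/w_{\min}$. Together with $\|d/z\|_\infty\le D/w_{\min}$, this proves the first bound.

The second bound holds for $\bar\alpha$ because $\bar\alpha\ge\min\{1,\theta/\|\Delta z/z\|_\infty\}$. Finally, (5) gives $\Delta x^\top\Delta y\le n^3\mu^2/(4w_{\min})$, so the second entry of the minimum in Rule S is at least $2\theta w_{\min}/(n^2\mu)$. □

The next lemma is a simple error bound of Hoffman's type [Hof52].

**Lemma 2.5** *Fix $\bar\nu\ge0$. There are $\epsilon_0,C>0$ with the following property. Suppose that $Az=h+\nu r$, that $S\subseteq\{1,\dots,2n\}$, and that $\epsilon:=|\nu-\bar\nu|+\|z_S\|_\infty\le\epsilon_0$. Then there is a vector $\bar z$ with*
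$$A\bar z=h+\bar\nu r,\qquad \bar z_S=0,\qquad \|z-\bar z\|_\infty\le C\epsilon .$$

**Proof** Let $B$ consist of the columns of $A$ outside $S$, and let $b:=h+\bar\nu r$. Then $\|Bz_{S^c}-b\|\le C\epsilon$. There are finitely many choices of $S$, and for each of them the distance from $b$ to the range of $B$ is a fixed number. If $\epsilon_0$ is small enough, that number must be zero. Take $\bar z_S=0$ and $\bar z_{S^c}=z_{S^c}-B^\dagger(Bz_{S^c}-b)$, where $B^\dagger$ is the pseudoinverse. □

The remaining lemmas will also be needed in Section 3, so we prove them under the following hypothesis.

**Assumption 2.6** *Either Rule S is used, or the problem is skew and Rule P is used.*

We first show that the algorithm cannot stall at a positive level of infeasibility.

**Lemma 2.7** *Under Assumption 2.6, $\nu_k\to0$.*

**Proof** Suppose that $\nu_k\downarrow\bar\nu>0$. Since every $\alpha_k$ is positive, the numbers $t_k:=\nu_k-\bar\nu$ are positive. Define
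$$\rho_k:=\alpha_k\nu_k/t_k\in(0,1),\qquad s_k:=1-\rho_k .$$
Then $t_{k+1}=s_kt_k$ and $t_k\to0$, so $\sum_k\rho_k=\infty$. We also have
$$\sum_{j\ge k}\alpha_j\le t_k/\bar\nu,\qquad \alpha_k\le\rho_k,\qquad \alpha_k/\rho_k\to0 .$$
We shall show that $w^k_{\min}/t_k$ is bounded and also that it tends to infinity.

*Step 1: the iterates are bounded.* The point $\tilde z:=\nu z^0+(1-\nu)z^f$ satisfies $\tilde z\ge\bar\nu z^0$ and $z-\tilde z\in\ker A$. Assumption 2.1 gives $\langle z,\tilde z\rangle\le n\mu+\tilde x^\top\tilde y$, and so $\|z\|\le C(1+\mu)$.

Let $d^0:=z^0-z^f$. Then $p+\alpha\nu d^0\in\ker A$, whence
$$p_x^\top p_y\ge-\alpha\nu\langle d^0,p\rangle-\alpha^2\nu^2\,{d^0_x}^\top d^0_y, \tag{8}$$
with equality in the skew case. The right side is at most $C\alpha(1+\mu+\mu^+)$ in absolute value. In the skew case, (3) therefore gives
$$(1-C\alpha)(1+\mu^+)\le(1+C\alpha)(1+\mu),$$
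and $\{\mu_k\}$ is bounded because $\sum\alpha_k<\infty$. Under Rule S it is bounded by (4). In either case $\{z^k\}$ is bounded.

Now (3) and (8), and Lemma 2.4 with $d=\nu d^0$, give
$$\mu_{k+1}\ge\mu_k-C\alpha_k,\qquad w^k_{\min}\le C\alpha_k\le Ct_k . \tag{9}$$

*Step 2: an inequality for one pair of variables.* Let $\bar z$ satisfy
$$A\bar z=h+\bar\nu r,\qquad 0\le\bar z\le(1+\theta/2)z, \tag{10}$$
and put
$$\eta:=z^+-sz-\rho\bar z=p+\rho(z-\bar z).$$
Then $A\eta=(t^+-st)r=0$. We claim that, for all large $k$ and every $i$ with $\bar x_i\bar y_i=0$,
$$\eta_{x,i}\eta_{y,i}\le w_i^+-s(1+\theta\rho/4)w_i-s\alpha\sigma\mu . \tag{11}$$
By (2),
$$(x_i^+-sx_i)(y_i^+-sy_i)=w_i^+-s(1+\rho-\alpha)w_i-s\alpha\sigma\mu .$$
Since $z^+-sz\ge-s(1-\theta)z$, the other terms of $\eta_{x,i}\eta_{y,i}$ add up to at most
$$\rho s(1-\theta)(\bar y_ix_i+\bar x_iy_i)\le\rho s(1-\theta)(1+\theta/2)w_i\le\rho s(1-\theta/2)w_i .$$
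Here we used that one of $\bar x_i,\bar y_i$ is zero. As $\alpha\le\theta\rho/4$ for large $k$, (11) follows.

*Step 3: $\mu_*:=\inf_k\mu_k$ is positive.* Otherwise $\liminf\mu_k=0$, and summing the first inequality of (9) from $k$ onward gives $\mu_k\le Ct_k$ for all $k$. Every accumulation point $\bar z$ of $\{z^k\}$ then satisfies $\bar z\ge0$, $A\bar z=h+\bar\nu r$ and $\bar x\bar y=0$.

For each large $k$, some accumulation point satisfies (10). If not, the exceptional iterates would have a convergent subsequence, and its limit would satisfy (10) far enough along that subsequence. Summing (11) over $i$ and using $\eta_x^\top\eta_y\ge0$, we get
$$\frac{\mu_{k+1}}{t_{k+1}}\ge(1+\theta\rho_k/4)\,\frac{\mu_k}{t_k}$$
for large $k$. Hence $\mu_k/t_k\to\infty$, a contradiction.

*Step 4: the smallest products.* Let $\omega_1^k\le\dots\le\omega_n^k$ be the numbers $w_i^k/t_k$ in increasing order. By (9), $\{\omega_1^k\}$ is bounded. Let $m$ be the largest index with $\liminf_k\omega_m^k<\infty$. Step 3 shows that $m<n$, and so $\omega_{m+1}^k\to\infty$. Put
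$$\Omega_k:=\omega_1^k+\dots+\omega_m^k,\qquad c:=\theta\mu_*/2 .$$
We claim that, for each $R>0$,
$$\Omega_{k+1}\ge\min\{R,\ \Omega_k+c\rho_k\}\qquad\text{for all large }k. \tag{12}$$
Since $\sum\rho_k=\infty$, (12) implies that $\Omega_k$ eventually reaches $R$ and stays at or above it. Thus $\Omega_k\to\infty$, contrary to the choice of $m$. It remains to prove (12).

Suppose that (12) fails along a subsequence, to which all limits below refer. We may assume that a fixed set $T$ indexes the $m$ smallest components of $w^+$. Then
$$\Omega^+=\sum_{i\in T}\frac{w_i^+}{st}<R,\qquad \Omega\le\sum_{i\in T}\frac{w_i}{t}.$$
Note that $\alpha\sigma\mu/t\ge2c\rho$. If $s\le\theta/2$, then (6) gives $w^+\ge s(w+\alpha\sigma\mu e)$, and (12) holds. So $s>\theta/2$ along the subsequence.

By (6), $w_i=O(t)$ for $i\in T$. Since $\omega_{m+1}\to\infty$, it follows that $w_i/t\to\infty$ for $i\notin T$.

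Refine the subsequence so that each of the $2n$ ratios $z_j/t$ has a limit in $[0,\infty]$, and let $S$ be the set of $j$ for which the limit is finite. Lemma 2.5 provides $\bar z$, depending on $k$, with
$$A\bar z=h+\bar\nu r,\qquad\bar z_S=0,\qquad z-\bar z=O(t).$$
For $j\notin S$ we have $\bar z_j/z_j\to1$, so (10) holds for large $k$. Since $\rho t=\alpha\nu$, the vector $\eta$ of Step 2 satisfies $\eta=p+O(\alpha)$. We estimate $\eta_{x,i}\eta_{y,i}$ in three cases.

(a) Let $i\notin T$. By (1) and boundedness, $y_i\eta_{x,i}+x_i\eta_{y,i}=O(\alpha)$. Since $\alpha=O(t)$ and $w_i/t\to\infty$, (5) gives
$$\eta_{x,i}\eta_{y,i}\le C\alpha^2/w_i=o(\alpha).$$

(b) Let $i\in T$, with $x_i$ or $y_i$ indexed by $S$. Then $\bar x_i\bar y_i=0$, and (11) gives
$$\eta_{x,i}\eta_{y,i}\le w_i^+-s(w_i+\alpha\sigma\mu).$$

(c) Let $i\in T$, with $x_i/t\to\infty$ and $y_i/t\to\infty$. By (2), the products $x_iy_i$, $x_i^+y_i$ and $x_iy_i^+$ are all $O(t)$. Hence $x_i,y_i,x_i^+,y_i^+$ all tend to zero, and so do $p_{x,i}$ and $p_{y,i}$. Using (3) and $1-\alpha\ge s$, we obtain
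$$\eta_{x,i}\eta_{y,i}=p_{x,i}p_{y,i}+o(\alpha)\le w_i^+-s(w_i+\alpha\sigma\mu)+o(\alpha).$$

Adding these estimates and using $\eta_x^\top\eta_y\ge0$ gives
$$\sum_{i\in T}w_i^+\ge s\sum_{i\in T}w_i+sm\alpha\sigma\mu-o(\alpha).$$
Divide by $st$, recalling that $s>\theta/2$ and $\alpha/t\le\rho/\bar\nu$. The result is $\Omega^+\ge\Omega+(2c-o(1))\rho$, which contradicts the failure of (12). □

Once $\nu_k$ is small, the infeasibility can be removed by a bounded *relative* change of the variables, however poorly centered the iterate is.

**Lemma 2.8** *Under Assumption 2.6, there are $k_0$ and $\Lambda,\Gamma\ge0$ such that, for every $k\ge k_0$,*

1. *some vector $d$ satisfies $Ad=\nu_kr$ and $|d|\le\Lambda z^k$;*
2. *$\mu_{k+1}\le(1+\Gamma\alpha_k)\mu_k$.*

*If $r=0$, we may take $k_0=\Lambda=\Gamma=0$.*

**Proof** If $\nu r=0$, take $d=0$. Otherwise, for large $k$, Lemma 2.7 allows us to apply Lemma 2.5 with $\bar\nu=0$ and $S=\{j:z_j\le\nu\}$. Put $d:=z-\bar z$. Then $d_j=z_j$ for $j\in S$, and $|d_j|\le C\nu\le Cz_j$ for $j\notin S$. This proves Statement 1.

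Under Rule S, Statement 2 holds with $\Gamma=0$. In the skew case, $p+\alpha d\in\ker A$ and (7) give
$$p_x^\top p_y=-\alpha\langle d,p\rangle-\alpha^2d_x^\top d_y\le\alpha(5\Lambda+\Lambda^2)n\mu .$$
By (3), we may take $\Gamma=5\Lambda+\Lambda^2$. □

The next lemma replaces the neighborhood constraint of [Zha94] and [BF93].

**Lemma 2.9** *Under Assumption 2.6, there are $\gamma,\alpha_*>0$ such that*
$$w^k_{\min}\ge\gamma\mu_k\quad\text{and}\quad\alpha_k\ge\alpha_*\qquad\text{for all }k .$$
*If $r=0$, these constants depend only on $n$, $\theta$ and $w^0_{\min}/\mu_0$.*

**Proof** Let $V_m^k$ be the sum of the $m$ smallest components of $w^k/\mu_k$. We show by downward induction on $m$ that $\inf_{k\ge k_0}V_m^k>0$. The case $m=n$ is clear, since $V_n^k=n$.

Suppose that $m<n$ and $V_{m+1}^k\ge L>0$ for all $k\ge k_0$. We shall find $\epsilon>0$, depending only on $n,\theta,\Lambda,\Gamma$ and $L$, such that for $k\ge k_0$,
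$$V_m^+\le\epsilon\quad\Longrightarrow\quad V_m^+\ge V_m . \tag{13}$$
This gives $V_m^k\ge\min\{\epsilon,V_m^{k_0}\}$ for all $k\ge k_0$, which completes the induction.

Let $V_m^+\le\epsilon$, and let $T$ index the $m$ smallest components of $w^+$. Put
$$W:=\sum_{i\in T}w_i,\qquad W^+:=\sum_{i\in T}w_i^+,\qquad \epsilon_1:=2(1+\Gamma)\epsilon/\theta .$$
Since $W^+\le\epsilon(1+\Gamma)\mu$, (6) yields
$$W\le\epsilon_1\mu,\qquad\alpha\le\epsilon_1/\theta . \tag{14}$$
For $i\notin T$ we have $W+w_i\ge L\mu$. Requiring $\epsilon_1\le L/2$, we get $w_i\ge L\mu/2$.

Let $\eta:=p+\alpha d\in\ker A$, with $d$ from Lemma 2.8. For $i\notin T$, (1) gives $|y_i\eta_{x,i}+x_i\eta_{y,i}|\le\alpha(1+2\Lambda)n\mu$. Hence, by (5),
$$\sum_{i\notin T}\eta_{x,i}\eta_{y,i}\le K\alpha^2\mu,\qquad K:=\frac{(1+2\Lambda)^2n^3}{2L}.$$
For $i\in T$, (3) and (7) give
$$\eta_{x,i}\eta_{y,i}\le w_i^+-w_i-\alpha\sigma\mu+\alpha(1+4\Lambda+\Lambda^2)w_i+\alpha^2\Lambda\mu .$$
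Adding these inequalities, and using $\eta_x^\top\eta_y\ge0$ and (14), we obtain
$$W^+\ge W+\alpha\mu\left[\theta-\epsilon_1\left(1+4\Lambda+\Lambda^2+\frac{n\Lambda+K}{\theta}\right)\right].$$
Choose $\epsilon$ so small that the bracket is at least $\theta/2$ and $\Gamma\epsilon_1\le\theta/2$. Then $W^+\ge(1+\Gamma\alpha)W$, and therefore
$$V_m^+=\frac{W^+}{\mu^+}\ge\frac W\mu\ge V_m .$$
This proves (13).

The case $m=1$ gives $\gamma$ for $k\ge k_0$. Lemma 2.4, with $D\le2\Lambda n\mu$, then gives $\alpha_k\ge\theta\gamma/(2n^2(1+2\Lambda))$. The finitely many earlier iterations are covered by decreasing the constants. If $r=0$, then $k_0=\Lambda=\Gamma=0$ and $V_m^0\ge w^0_{\min}/\mu_0$, which proves the last assertion. □

The main theorem now follows.

**Theorem 2.10** *Under Assumptions 2.1–2.2, let Algorithm 1 be run with Rule S from any $z^0>0$, with any $\sigma_k,\tau_k\in[\theta,1-\theta]$. Then there is $\delta\in(0,1)$ such that*
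$$\phi_{k+1}\le(1-\delta)\phi_k,\qquad k=0,1,2,\dots$$
*Moreover, $x_i^ky_i^k\ge\gamma\mu_k$ for some $\gamma>0$ and all $i$ and $k$. If $Az^0=h$, then $\delta$ and $\gamma$ depend only on $n$, $\theta$ and $\min_ix_i^0y_i^0/\mu_0$.*

**Proof** We have $\phi_k=n\mu_k+\nu_k\|r\|$. By (4) and Lemma 2.9, each term is reduced at every iteration by a factor of at most $1-\theta\alpha_*/2$. Take $\delta=\theta\alpha_*/2$. □

**Corollary 2.11** *In the setting of Theorem 2.10, the distance from $z^k$ to the solution set converges to zero R-linearly.*

**Proof** Replace the smaller member of each pair $(x_i^k,y_i^k)$ by zero. This moves $z^k$ by $O(\sqrt{\mu_k})$ onto one of the $2^n$ complementary faces $F$ of the orthant, at a point that satisfies $Az=h$ up to an error $O(\nu_k+\sqrt{\mu_k})$. Each cone $AF$ is closed, so for large $k$ the face reached satisfies $h\in AF$. Hoffman's bound [Hof52] then gives a solution within distance $O(\nu_k+\sqrt{\mu_k})$ of $z^k$. □

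## 3 The Plain Rule for Linear Programming

Consider the linear program $\min\{c^\top x:Bx=b,\ x\ge0\}$, where $B$ has full row rank, and its dual constraints $B^\top\lambda+y=c$, $y\ge0$. Let the columns of $Z$ form a basis of $\ker B$. The optimality conditions are (HLCP) with the equations
$$Bx=b,\qquad Z^\top y=Z^\top c .$$
This problem is skew, and Assumption 2.2 says that the primal and the dual are feasible. The solution of (1) is the $(x,y)$ part of the usual infeasible primal-dual direction. Thus Algorithm 1 with Rule P is the textbook method with a common primal and dual steplength.

Lemma 2.9 already bounds its steplengths away from zero. It remains to control the gap, which Rule P may increase. The next lemma does this without assuming that the iterates are bounded.

**Lemma 3.1** *Let the problem be skew and feasible, and let Rule P be used. Along any subsequence with $\nu_k>0$ and $\mu_k/\nu_k\to\infty$,*
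$$\limsup\ {\Delta x^k}^\top\Delta y^k/\mu_k\le0 .$$

**Proof** It suffices to show that every such subsequence has a further subsequence on which the quotient has a nonpositive limit. Let $z^*$ be a solution, and put $\tilde z:=\nu z^0+(1-\nu)z^*$. Since $z-\tilde z\in\ker A$ and $\tilde x^\top\tilde y=O(\nu)$,
$$\nu\langle z,z^0\rangle+(1-\nu)\langle z,z^*\rangle=n\mu+\tilde x^\top\tilde y=O(\mu).$$
Both terms on the left are nonnegative, and $\nu\to0$. Hence $\nu z/\mu$ is bounded and $\langle z,z^*\rangle=O(\mu)$. By Lemmas 2.4, 2.8 and 2.9, $|\Delta z|\le Cz$. We may therefore assume that
$$\nu z/\mu\to\zeta,\qquad \nu\Delta z/\mu\to\xi,\qquad |\xi|\le C\zeta .$$
Since $\nu/\mu\to0$, both $\zeta$ and $\xi$ lie in $\ker A$. Also $\langle z^*,\zeta\rangle=0$, and hence $\langle z^*,\xi\rangle=0$.

Because $\Delta z+\nu(z^0-z^*)\in\ker A$,
$$\frac{\Delta x^\top\Delta y}{\mu}=-\frac\nu\mu\langle z^0-z^*,\Delta z\rangle+O\!\left(\frac{\nu^2}{\mu}\right)\ \longrightarrow\ -\langle z^0,\xi\rangle .$$

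We must show that $\langle z^0,\xi\rangle\ge0$. Pairing $\xi$ with the kernel vector $z-\tilde z$, and $\zeta$ with the kernel vector $\Delta z+z-z^*$, gives
$$\langle z,\xi\rangle=\nu\langle z^0,\xi\rangle,\qquad\langle\Delta z+z,\zeta\rangle=0 .$$
Let $U$ be the support of $\zeta$, and let $j'$ denote the index complementary to $j$. Adding the two identities, we get
$$\langle z^0,\xi\rangle=\sum_{j\in U}\frac{\xi_jz_{j'}+\zeta_j(\Delta z_{j'}+z_{j'})}{\nu}.$$
For $j\in U$, the component $z_j$ has exact order $\mu/\nu$. Since $z_jz_{j'}\le n\mu$, both $z_{j'}$ and $\Delta z_{j'}$ are $O(\nu)$. Replacing $\xi_j$ by $\nu\Delta z_j/\mu$ and $\zeta_j$ by $\nu z_j/\mu$ thus changes the $j$th term by $o(1)$. By (1), that term becomes
$$\frac{z_{j'}\Delta z_j+z_j\Delta z_{j'}+z_jz_{j'}}{\mu}=\sigma>0 .$$
Therefore $\langle z^0,\xi\rangle\ge0$. □

**Theorem 3.2** *Let (HLCP) be skew and feasible, as it is for a linear program whose primal and dual are feasible. Let Algorithm 1 be run with Rule P from any $z^0>0$, with any $\sigma_k,\tau_k\in[\theta,1-\theta]$. Then there are $\alpha_*,\gamma,C>0$ and $q\in(0,1)$ such that, for all $k$,*
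$$\alpha_k\ge\alpha_*,\qquad x^ky^k\ge\gamma\mu_ke,$$
$$\|Az^{k+1}-h\|\le(1-\alpha_*)\|Az^k-h\|,\qquad \mu_k\le Cq^k .$$
*The distance from $z^k$ to the solution set converges to zero R-linearly.*

**Proof** The first three inequalities follow from Lemma 2.9. Put $q:=1-\theta\alpha_*/2$, so that $\nu_k\le q^k$.

If $\nu_k=0$, then ${\Delta x^k}^\top\Delta y^k=0$. Together with Lemma 3.1, this shows that there is $R>0$ such that, for all large $k$,
$$\mu_k\ge R\nu_k\quad\Longrightarrow\quad{\Delta x^k}^\top\Delta y^k\le\theta n\mu_k/2 .$$
When $\mu_k\ge R\nu_k$, (3) therefore gives $\mu_{k+1}\le q\mu_k$. When $\mu_k<R\nu_k$, Lemma 2.8 gives $\mu_{k+1}\le(1+\Gamma)Rq^k$. Hence $\mu_k/q^k$ is bounded. The last assertion is proved as in Corollary 2.11. □

Theorem 3.2 does not extend to all monotone problems, even from a feasible starting point.

**Proposition 3.3** *There is a positive definite, nonsymmetric matrix $M\in\mathbb R^{3\times3}$ such that, for $N=-I$ and $h=0$, Algorithm 1 with Rule P, $\tau_k=0.995$ and a constant $\sigma_k\in(0,1/2)$ cycles with period three from a strictly feasible point.*

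**Proof** Let $P$ be the cyclic shift $P(v_1;v_2;v_3)=(v_2;v_3;v_1)$, and let
$$x^0=(1;80;91),\qquad y^0=(20;150;1).$$
The vectors $x^0,Px^0,P^2x^0$ are linearly independent. Define $M$ by $MP^jx^0=P^jy^0$ for $j=0,1,2$. Then $M$ commutes with $P$, so its symmetric part has $e$ as an eigenvector and acts as a scalar on $e^\perp$. We have $Me=(171/172)e$. For $v:=Px^0-x^0\in e^\perp$,
$$v^\top Mv=(79;11;-90)^\top(130;-149;19)=6921>0 .$$
Thus $M$ is positive definite. It is not symmetric, since $Mv$ is not a multiple of $v$.

Here $\mu_0=4037$. Take $\sigma_k=1730/4037$. Direct calculation gives
$$y^0(Px^0)+x^0(Py^0)-x^0y^0=1730\,e=\sigma_0\mu_0e .$$
Hence $\Delta z^0=(Px^0-x^0;\,Py^0-y^0)$ solves (1). Since $z^0+\Delta z^0\ge z^0/150\ge0.005\,z^0$, the full step is taken, and $z^1=(Px^0;Py^0)$. By symmetry, $z^k=(P^kx^0;P^ky^0)$ and $\mu_k=4037$ for all $k$. □

At the starting point of this example, Rule S takes the step $\alpha_0=1/2$ instead.

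## 4 Application to the Box-Constrained LCP

Let $l<u$ be vectors of possibly infinite bounds, and put $J:=\{i:l_i>-\infty\}$ and $K:=\{i:u_i<\infty\}$. As in [BF93, Section 4], we assume that every index belongs to $J\cup K$. Given $Q\in\mathbb R^{n\times n}$ and $g\in\mathbb R^n$, the box-constrained problem asks for $v$ and multipliers $\lambda^l,\lambda^u$, vanishing outside $J$ and $K$ respectively, such that
$$\lambda^l-\lambda^u=Qv+g,\qquad l\le v\le u,\qquad \lambda^l,\lambda^u\ge0, \tag{15}$$
and such that the vectors
$$x:=\big((v-l)_J;(u-v)_K\big),\qquad y:=(\lambda^l_J;\lambda^u_K)$$
satisfy $xy=0$.

We use the reformulation of [BF93]. Eliminating $v$ gives an instance of (HLCP) of order $|J|+|K|$. Its equations are the $n$ equations in (15), together with one equation for each $i\in J\cap K$ stating that the two slacks add up to $u_i-l_i$.

**Theorem 4.1** *Let $Q$ be positive semidefinite, and suppose that (15) has a solution, which is automatic if all bounds are finite. Start Algorithm 1 with Rule S from any $l<v^0<u$ and any positive multipliers, with $\sigma_k,\tau_k\in[\theta,1-\theta]$. Then every iterate satisfies $l<v^k<u$, and*
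$$\psi_k:={x^k}^\top y^k+\|\lambda^{l,k}-\lambda^{u,k}-Qv^k-g\|$$
*converges to zero at a global Q-linear rate.*

**Proof** A vector in the kernel of the reformulated equations satisfies
$$\Delta x^\top\Delta y=\Delta v^\top(\Delta\lambda^l-\Delta\lambda^u)=\Delta v^\top Q\Delta v\ge0 ,$$
so Assumption 2.1 holds. Assumption 2.2 is the solvability of (15). The slack equations hold at the starting point, and hence at every iterate. Therefore $x^k>0$ means $l<v^k<u$, and $\psi_k=\phi_k$. The result follows from Theorem 2.10. □

## 5 Summary and Conclusions

The two steplength constraints used by Zhang and by Billups and Ferris are not needed for global linear convergence from arbitrary positive starting points. For feasible monotone problems, it is enough to move a fraction of the way to the boundary without passing the minimizer of the gap. For linear programs with feasible primal and dual, the fraction alone is enough, although the gap is then only shown to converge R-linearly. Proposition 3.3 shows that the distinction between the two cases is real.

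The results have limits. For an infeasible start, the proof of Lemma 2.7 gives no explicit rate. For a feasible start the rate is independent of the problem data, but the induction in Lemma 2.9 does not give a bound polynomial in $n$. The analysis does not cover different primal and dual steplengths, second-order corrections, parameters with $\sigma_k\to0$ or $\tau_k\to1$, or sufficient matrices that are not monotone.
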